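\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dest}{\delta_{\mathrm{est}}}
\newcommand{\dsearch}{\delta_{\mathrm{search}}}
\newcommand{\vU}{v^{\mathrm U}}

\title{Finite-Search Guarantees for Evaluator Ensembles:\\
Proofs from a Single Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing the best of $K$ responses by an ensemble score favors responses that the ensemble overrates. The main theorem of Afrin and Shihab bounds the resulting overstatement and regret, in expectation and with high probability, under sub-Gaussian judge errors. We derive all four bounds from one exponential-moment estimate. The proof needs no separate maximal inequality, tail bound, or union bound. It keeps the original hypotheses and improves $\log(2K/\delta)$ to $\log(K/\delta)$ in the regret bound. We also reprove their second theorem, a two-anchor Bernstein certificate, without Bernstein's inequality: for $K\geq2$, Markov's inequality for the sum of squared errors already gives a radius that is no larger. The tools are classical and both proofs are self-contained.
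\end{abstract}

\section{Introduction}

A learned evaluator is an imperfect proxy for quality, and search can exploit the difference \citep{gao2023}. Averaging several judges cancels part of their error. \citet{afrin2026} quantify how far a search over $K$ candidates can exploit the part that remains.

Their main result, Theorem~6 of that paper, concerns two losses. Overstatement is the amount by which the selected response's score exceeds its quality. Regret is the amount by which its quality falls short of the best candidate's. Each loss receives a mean bound and a tail bound, and the proof follows the usual two routes. The means come from a log-sum-exp estimate, applied to the largest and the smallest error. The tails come from a Chernoff bound for each candidate, followed by a one-sided and a two-sided union bound.

This paper replaces those steps by one estimate. Overstatement, less a constant offset, is a selected error. Half the regret is at most the average of a selected error and a negated selected error. Since the exponential is convex, either quantity $L$ satisfies
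\begin{equation}
\E\,e^{(t/v)(L-t)}\leq K e^{-t^2/(2v)}\qquad(t>0),
\label{eq:intro}
\end{equation}
where $v>0$ is a sub-Gaussian variance proxy. The two tail bounds follow because $e^y\geq1$ for $y>0$, and the two mean bounds follow because $e^y\geq1+y$.

The other theorem of \citet{afrin2026}, their Theorem~11, assumes bounded errors and estimates the variance from data. Its proof uses Bernstein's bound on the moment-generating function, a Chernoff inversion, and two union bounds over the candidates. Bernstein's inequality is designed for sums, however, and here it is applied to one variable at a time. We show that a second moment suffices.

Our contribution is therefore a shorter derivation of known guarantees, with a small gain in their constants. Section~\ref{sec:theory} states the results, and Appendix~\ref{app:proofs} proves them without invoking any result of the papers cited.

\section{Related Work}

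The shortest earlier proof of the main theorem that we know is the one given by \citet{afrin2026}. Its probabilistic part is the textbook proof of the sub-Gaussian maximal inequality, which also treats the mean and the tail separately \citep[Theorem~1.14]{rigollet2023}. We keep one step of that proof, the domination of a selected term by the sum of all terms, which is usually credited to \citet{pisier1983}. \citet[Chapter~2]{massart2007} bounds the expected maximum conditionally on an arbitrary event, which is another way to obtain means and tails together. \citet{russo2020} refine the mean bound for a selected variable using mutual information.

The closest methodological precedent is the exponential stochastic inequality, introduced by \citet{koolen2016} and developed by \citet{grunwald2023}. Proposition~4 of the latter paper reads both a mean bound and a tail bound from an exponential moment. Its Remark~10 observes that combining exponential moments saves the factor that a union bound puts inside the logarithm. These ideas are not ours. We apply them directly to the two selection losses, so that all four statements become cases of Equation~\eqref{eq:intro}.

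For the bounded certificate, the two-anchor estimator and its unbiasedness argument are due to \citet{afrin2026}, and its concentration is the inequality of \citet{hoeffding1963}. We include the standard proofs for completeness. One boundary case uses the argument of \citet{cantelli1928}. In a different application, \citet[Appendix~D]{li2026} notes that Bernstein's inequality is uninformative for a single bounded draw. Lemma~\ref{lem:radius} is a comparison in that spirit, with the exact constants that the certificate requires.

\section{Setup}

Fix a prompt $x$. The calibrated scores that $J$ judges assign to a response $a$ are
\[
\mathbf r(x,a)=q(x,a)\one+\mathbf b(x)+\mathbf e(x,a),
\]
where $q$ is the target quality, $\mathbf b$ is a vector of prompt offsets, and $\mathbf e$ is a centered error vector. Averaging the coordinates gives the ensemble score $R=q+\bar b+\bar e$.

For random candidates $a_1,\ldots,a_K$, let $R_k$, $q_k$, and $z_k$ be the values of $R$, $q$, and $\bar e$ at $(x,a_k)$. Let $k_R$ maximize $R_k$ and let $k_q$ maximize $q_k$, with any measurable rule for ties. The two losses are
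\[
O=R_{k_R}-q_{k_R}-\bar b(x),
\qquad
G=q_{k_q}-q_{k_R}.
\]
Since $R_k=q_k+\bar b(x)+z_k$ and $R_{k_R}\geq R_{k_q}$, we have the usual comparison, also used in the original proof:
\begin{equation}
O=z_{k_R},
\qquad
0\leq G\leq z_{k_R}-z_{k_q}.
\label{eq:compare}
\end{equation}
The candidates may depend on one another, and their qualities may depend on their errors, in any way.

\section{Moment Bounds Under Finite Search}
\label{sec:theory}

\subsection{What one exponential moment controls}

We work under Assumption~5 of \citet{afrin2026}.

\begin{assumption}[Sub-Gaussian judge errors]
\label{ass:subg}
There is a positive semidefinite matrix $\Gamma_x$ such that
$\E\exp(\mathbf u^\top\mathbf e(x,a_k))\leq\exp(\mathbf u^\top\Gamma_x\mathbf u/2)$
for every $k\leq K$ and $\mathbf u\in\R^J$.
\end{assumption}

Put $v_x=J^{-2}\one^\top\Gamma_x\one$. The choice $\mathbf u=\lambda\one/J$ gives the only consequence that we need:
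\begin{equation}
\E\,e^{\lambda z_k}\leq e^{\lambda^2v_x/2}
\qquad(\lambda\in\R,\ k\leq K).
\label{eq:mgf}
\end{equation}

\begin{theorem}[Overstatement and regret]
\label{thm:main}
Under Assumption~\ref{ass:subg}, for every $K\geq1$,
\[
\E O\leq\sqrt{2v_x\log K},
\qquad
\E G\leq2\sqrt{2v_x\log K}.
\]
For every $\delta\in(0,1)$, each of the inequalities
\[
O\leq\sqrt{2v_x\log(K/\delta)},
\qquad
G\leq2\sqrt{2v_x\log(K/\delta)}
\]
holds with probability at least $1-\delta$.
\end{theorem}

The first three bounds are exactly those of the original Theorem~6. The fourth implies the original one, which has $2K$ in place of $K$.

The original extensions need no further argument. For fixed weights $\mathbf w$ summing to one, the choice $\mathbf u=\lambda\mathbf w$ gives Equation~\eqref{eq:mgf} for the weighted error, with proxy $\mathbf w^\top\Gamma_x\mathbf w$. For adaptive proposals, Equation~\eqref{eq:mgf} is assumed conditionally on the search history, and taking expectations removes the conditioning.

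\subsection{A second moment gives the bounded certificate}

Now let $X$ be a random prompt from a fixed stratum, and let $a\sim\nu_X$ be a candidate. For an aggregation rule $A$ fixed before certification, put
\[
Y=A(\mathbf r(X,a))-q(X,a),
\qquad
Z=Y-\E[Y\mid X],
\qquad
V=\Var(Z).
\]
Quality is observed through two anchors $q+\eta^{(1)}$ and $q+\eta^{(2)}$, so the observable residuals are $U^{(\ell)}=Y-\eta^{(\ell)}$. All of these variables are functions of $(X,a)$. The certification sample consists of $m$ independent triples $(X_i,a_i,a_i')$, where $X_i$ has the law of $X$ and $a_i,a_i'$ are conditionally independent draws from $\nu_{X_i}$. Write $\Delta_i^{(\ell)}=U^{(\ell)}(X_i,a_i)-U^{(\ell)}(X_i,a_i')$.

\begin{assumption}[Bounded errors and orthogonal anchors]
\label{ass:anchor}
Almost surely, for $\ell=1,2$, we have $|Z|\leq c$, $|\Delta_i^{(\ell)}|\leq C_\ell$, and
\[
\E[\eta^{(\ell)}\mid X]
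=\E[Z\eta^{(\ell)}\mid X]
=\E[\eta^{(1)}\eta^{(2)}\mid X]=0.
\]
\end{assumption}

For $\dest,\dsearch\in(0,1)$, define the variance estimate and its upper confidence limit by
\[
\widehat v=\frac1{2m}\sum_{i=1}^m\Delta_i^{(1)}\Delta_i^{(2)},
\qquad
\vU=\max\left\{0,\ \widehat v+C_1C_2\sqrt{\frac{\log(1/\dest)}{2m}}\right\}.
\]
With $t=\log(K/\dsearch)$, the Bernstein radius and the capped Chebyshev radius are
\[
B(v)=\sqrt{2vt}+\frac{ct}{3},
\qquad
M(v)=\min\bigl\{c,\sqrt{ve^t}\bigr\}.
\]

\begin{lemma}[Comparison of radii]
\label{lem:radius}
If $t\geq\log2$, then $M(v)\leq B(v)$ for every $v\geq0$.
\end{lemma}

The condition holds whenever $K\geq2$. It is then enough to prove the certificate with the radius $M$, which involves only a second moment.

\begin{theorem}[Two-anchor certificate]
\label{thm:cert}
Under Assumption~\ref{ass:anchor}, $V\leq\vU$ with probability at least $1-\dest$. Draw a new prompt $X$ and $K$ possibly dependent candidates, each with conditional law $\nu_X$. Let $Z_k$ and $q_k$ be their errors and qualities, and let $k_A$ and $k_q$ maximize aggregate score and quality. With probability at least $1-\dest-\dsearch$, both
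\[
Z_{k_A}\leq B(\vU)
\qquad\text{and}\qquad
q_{k_q}-q_{k_A}\leq2B(\vU).
\]
If $K\geq2$, the same statement holds with $M$ in place of $B$.
\end{theorem}

This implies the original Theorem~11, whose regret radius again has $2K$ in place of $K$. The original proof spends the failure probability $\dsearch$ separately on each of the two inequalities. Here both follow from one event.

\section{Conclusion and Implications}

One exponential moment gives all four sub-Gaussian search bounds, and one second moment gives both search bounds in the bounded certificate.

The second proof also clarifies the GSM8K audit of \citet{afrin2026}, in which every radius reached its range cap. We have $B(v)\geq c$ for all $v\geq0$ as soon as $K/\dsearch\geq e^3\approx20.1$. That audit uses $\dsearch\leq0.025$, so no certification sample, however large, brings the closed-form Bernstein radius below the trivial bound $c$. The radius $M(\vU)$ does fall below $c$ once $\vU<c^2\dsearch/K$.

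\section*{Limitations}

The earlier proof of Theorem~\ref{thm:main} was already short. We merge its mean and tail arguments, and its one-sided and two-sided cases, but the method is still an exponential moment. For Theorem~\ref{thm:cert}, the search argument uses a more elementary tool, while the variance estimate is unchanged. We do not treat the Bennett refinement in the original appendix, and we offer no evidence on whether real judges satisfy either assumption.

\appendix

\section{Proofs}
\label{app:proofs}

\paragraph{Proof of Theorem~\ref{thm:main}.}
Let $(L,\theta)$ be $(O,1)$ or $(G/2,1/2)$. By Equation~\eqref{eq:compare}, $L$ is integrable and $L\leq\theta z_{k_R}-(1-\theta)z_{k_q}$. Fix $\delta\in(0,1]$ and $t>\sqrt{2v_x\log(K/\delta)}$. Choose $v>v_x$ with $t^2\geq2v\log(K/\delta)$, and put $\lambda=t/v>0$. Using convexity of the exponential, bounding each selected term by the sum over all candidates, and applying Equation~\eqref{eq:mgf}, we get
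\begin{equation}
\E\,e^{\lambda(L-t)}
\leq e^{-\lambda t}\sum_{k=1}^K
\E\bigl[\theta e^{\lambda z_k}+(1-\theta)e^{-\lambda z_k}\bigr]
\leq Ke^{-t^2/(2v)}
\leq\delta.
\label{eq:key}
\end{equation}
The variable $e^{\lambda(L-t)}$ exceeds $1$ when $L>t$, so $\Prb(L>t)\leq\delta$. It is also at least $1+\lambda(L-t)$, so the case $\delta=1$ gives $\E L\leq t$. Letting $t$ decrease to $\sqrt{2v_x\log(K/\delta)}$ proves all four bounds. \qed

\paragraph{Proof of Lemma~\ref{lem:radius}.}
If $t\geq3$, then $B(v)\geq c\geq M(v)$. On $[\log2,3]$ the convex function $e^{t/3}$ lies below $2t$, because it does so at the endpoints: $2^{1/3}<1.3<2\log2$ and $e<6$. On that interval, therefore,
\[
B(v)\geq e^{-t/3}\sqrt{ve^t}+\frac t3\,c
\geq\Bigl(e^{-t/3}+\frac t3\Bigr)M(v)
\geq M(v),
\]
where the last step uses $e^y\geq1+y$. \qed

\paragraph{Proof of Theorem~\ref{thm:cert}.}
\emph{Estimation.} Let $\xi^{(\ell)}=Z-\eta^{(\ell)}$ and $W_i=\Delta_i^{(1)}\Delta_i^{(2)}/2$. Given $X_i$, the pair $(\Delta_i^{(1)},\Delta_i^{(2)})$ is the difference of two independent copies of the centered pair $(\xi^{(1)},\xi^{(2)})$. Assumption~\ref{ass:anchor} therefore gives
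\[
\E W_i=\E[\xi^{(1)}\xi^{(2)}]=\E Z^2=V.
\]
Put $C=C_1C_2$ and $\psi(\lambda)=\log\E\,e^{\lambda(V-W_1)}$. Then $\psi(0)=\psi'(0)=0$. Moreover, $\psi''(\lambda)$ is the variance of $W_1$ under an exponentially tilted law, which is at most $C^2/4$ because $|W_1|\leq C/2$. Hence $\psi(\lambda)\leq\lambda^2C^2/8$. By independence, $V-\widehat v$ satisfies Equation~\eqref{eq:mgf} with proxy $C^2/(4m)$. The tail bound obtained from Equation~\eqref{eq:key}, with $K=\theta=1$ and $L=z_1=V-\widehat v$, now gives $\Prb(V>\vU)\leq\dest$.

\emph{Search.} Recall that $t=\log(K/\dsearch)$, and suppose first that $t\geq\log2$. The sum $\sum_kZ_k^2$ has mean $KV$. By Markov's inequality, with probability at least $1-\dsearch$,
\[
\sum_{k=1}^KZ_k^2\leq\frac{KV}{\dsearch}=Ve^t.
\]
Intersect this event with $\{V\leq\vU\}$, and recall that $|Z_k|\leq c$. By Lemma~\ref{lem:radius}, with probability at least $1-\dest-\dsearch$,
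\[
\max_k|Z_k|\leq M(\vU)\leq B(\vU).
\]
Both conclusions follow, since $q_{k_q}-q_{k_A}\leq Z_{k_A}-Z_{k_q}$ as in Equation~\eqref{eq:compare}.

If instead $0<t<\log2$, then $K=1$ and the regret is zero. It suffices to show that $\Prb(Z>u)\leq\dsearch$ for $u=\sqrt{2Vt}$, because $u\leq B(\vU)$ whenever $V\leq\vU$. This is immediate if $V=0$. Otherwise Markov's inequality gives
\[
\Prb(Z>u)\leq\frac{\E(uZ+V)^2}{(u^2+V)^2}
=\frac{V}{u^2+V}
=\frac1{1+2t}
\leq e^{-t}=\dsearch,
\]
since $e^t\leq1+2t$ on $[0,\log2]$. \qed

\end{document}
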